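# A non-recursive randomized algorithm for fixed-dimensional linear programming

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Dyer and Frieze that linear programs with $n$ constraints in $d$ variables can be solved by a Las Vegas algorithm in $O((c\log d)^d(d!)^3n)$ expected arithmetic operations. Each constraint is ignored until it has been violated a random number of times. The algorithm has no recursion, and its analysis needs no recurrence. The bound obtained is $O(d^3n+(cd)^{2d}\sqrt n)$, and it covers degenerate, infeasible and unbounded programs.

*Key words:* Linear programming, randomized algorithm, Helly's theorem.

## 1. Introduction

In [7], Dyer and Frieze combined the multi-dimensional search of Megiddo [11] with random sampling, and solved linear programs in expected time $O((c\log d)^d(d!)^3n)$ for $d\ge2$. The simplest earlier proof of such a bound known to us is that of Seidel [12], who obtained $O(d!\,n)$. He deletes a random constraint and recurses. If the answer violates that constraint, he shows that the optimum lies on its hyperplane, eliminates a variable and recurses again. The rules for ties and unboundedness must be carried into each lower-dimensional problem, and the running time comes from a recurrence in $n$ and $d$.

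Clarkson [6] gave two other methods, one recursive in $n$ and one based on reweighting violated constraints. They were simplified in [8, 3]. Assadi, Karpov and Zhang [2] observed that multiplying the weights by a root of $n$ makes the number of rounds independent of $n$. Their analysis uses the $\varepsilon$-net theorem, a test of each new sample, and a comparison of two growing weights.

In this note we give each constraint a random *patience*, fixed at the outset, and impose the constraint once it has been violated that many times. The proof rests on two observations. Whatever the patiences are, the optimum is reached in $O(d^2)$ rounds, by the pigeonhole principle. On average, so few constraints are imposed that each round can simply try all vertices.

Of Seidel's proof, only the existence of small bases and one deletion argument remain. The restriction to a hyperplane, the two recursions and the recurrence all disappear, and unboundedness is dealt with once, outside the algorithm. Nor do we need the resampling, $\varepsilon$-nets or weight estimates of [2]. The aim is simplicity: Seidel's bound is better than ours when $n$ is small compared with $d^{2d}$, and better bounds still follow from [6, 9, 10].

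Several ingredients are borrowed. The pigeonhole argument is Clarkson's [6], the use of a root of $n$ comes from [2], and the link between bases and Helly's theorem is standard [1]. The deletion argument is a form of backwards analysis [12]. Gärtner and Welzl [8] applied it to a whole run of Clarkson's first method (see also [3]). Random thresholds drawn in advance are familiar from online rounding [4]. The patience rule, and the form that the deletion argument takes for it in Lemma 2.3, are what we believe to be new.

Throughout, an arithmetic operation, a comparison, or a uniform choice from $\{1,\dots,n\}$ has unit cost. All implied constants are independent of both $n$ and $d$.

## 2. The least solution problem

Let $S$ be a set of $n\ge1$ constraints, each a weak linear inequality in $\mathbb R^d$. Order the nonnegative orthant $\mathbb R^d_+$ lexicographically, and adjoin an element $\infty$ which exceeds every point and violates no constraint. For $R\subseteq S$, define
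$$x(R)=\text{the least element of }\mathbb R^d_+\cup\{\infty\}\text{ which violates no member of }R.$$
This exists. If $R$ has a nonnegative solution, then minimizing the coordinates in turn leads to a vertex of the polyhedron of such solutions. Otherwise $x(R)=\infty$. Clearly $B\subseteq R$ implies $x(B)\le x(R)$. The problem is to find $x(S)$.

Write $k=d+1$. Helly's theorem states that if finitely many convex sets in $\mathbb R^d$ have no common point, then some $k$ or fewer of them have none.

**Lemma 2.1.** *Every $R\subseteq S$ has a subset $B$, called a basis, with $|B|\le k$ and $x(B)=x(R)$.*

**Proof.** We may assume $R\neq\emptyset$. The set $L=\{y\in\mathbb R^d_+:y<x(R)\}$ is convex, and the convex sets $\{y\in L: y\text{ satisfies }h\}$, $h\in R$, have no common point. Let $B$ index at most $k$ of them with no common point. Then $x(B)\notin L$, so $x(B)=x(R)$. □

We now describe the algorithm. Put
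$$m=2k,\qquad t=\lceil n^{1/m}\rceil,\qquad N=km+1.$$

**Step 0.** For each $h\in S$ independently, choose $u_h$ uniformly from $\{1,\dots,n\}$. The *patience* $p_h$ is the least integer $j\ge0$ with $t^j\ge u_h$.

**Step 1.** **for** $i=1,\dots,N$ **do**

  $R_i:=\{h\in S: h\text{ is violated by at least }p_h\text{ of }x_1,\dots,x_{i-1}\}$;

  $x_i:=x(R_i)$.

The sets $R_i$ only grow, so $x_1\le\dots\le x_N\le x(S)$. Once a constraint belongs to $R_i$ it is never violated again. Since $t^m\ge n$, we therefore have
$$\text{each }h\text{ is violated by at most }p_h\le m\text{ of }x_1,\dots,x_N.\tag{2.1}$$

**Lemma 2.2.** *For every choice of the patiences in Step 0, $x_N=x(S)$.*

**Proof.** Let $B$ be a basis of $S$. If $x_N<x(S)$, then every $x_i$ is less than $x(B)$, and so violates a member of $B$. This makes at least $N>km$ violations of at most $k$ constraints, contrary to (2.1). □

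It remains to show that few constraints are imposed. The idea is that a constraint which just runs out of patience would have affected the run had it been any less patient, and few constraints affect the run.

**Lemma 2.3.** $E|R_N|\le 1+kNt$.

**Proof.** Choose a basis $B_i$ of each $R_i$ by some fixed rule, and let $C=B_1\cup\dots\cup B_N$. Then $|C|\le kN$.

Fix $h\in S$. Run Step 1 on $S-\{h\}$, with the same $N$ and the same patiences, obtaining sets $R_i'$ and points $x_i'$. Let $v$ be the number of $i$ for which $x_i'$ violates $h$. Note that $v$ is independent of $p_h$.

Suppose $h\notin C$. Then $x_i'=x_i$ for all $i$. Indeed, if this holds before round $i$, then $R_i'=R_i-\{h\}$ lies between $B_i$ and $R_i$, so it holds in round $i$. Hence $v\le p_h$ by (2.1), and if $h\in R_N$ then $v=p_h$. We have shown that
$$\Pr(p_h<v)\le\Pr(h\in C),\qquad \Pr(h\in R_N)\le\Pr(h\in C)+\Pr(p_h=v).\tag{2.2}$$

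Now $\Pr(p_h\le j)=\min\{1,t^j/n\}$ equals $1/n$ at $j=0$, and grows by a factor of at most $t$ when $j$ increases by one. So, for every integer $j\ge0$,
$$\Pr(p_h=j)\le \frac1n+(t-1)\Pr(p_h<j).$$
By independence we may replace $j$ by $v$. Then (2.2) gives
$$\Pr(h\in R_N)\le\frac1n+t\Pr(h\in C).$$
Sum over $h\in S$. □

## 3. Application to linear programming

Let $r=2(1+kNt)=O(d^3t)$. We find $x(S)$ as follows.

**LP Algorithm**

**repeat** Steps 0 and 1, abandoning the attempt as soon as some $|R_i|>r$

**until** an attempt is completed;

output $x_N$.

Each $x(R_i)$ is found by enumeration. Take every $d$ of the inequalities in $R_i$ and $x\ge0$, and solve them as equations. Among the unique solutions so obtained, keep the least which satisfies $R_i$ and $x\ge0$. If there is none, $x(R_i)=\infty$.

**Theorem 3.1.** *There is a Las Vegas algorithm which, given any linear program with $n\ge1$ constraints in $d$ variables, finds an optimal solution or correctly reports infeasibility or unboundedness. For some constant $c>0$, its expected number of operations is*
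$$T(n,d)=O\big(d^3n+(cd)^{2d}\sqrt n\big).\tag{3.1}$$
*In particular, $T(n,d)=O((c'\log d)^d(d!)^3n)$ for $d\ge2$ and some constant $c'>0$.*

**Proof.** We first show that the LP algorithm finds $x(S)$ within the bound (3.1). Its output is correct by Lemma 2.2. By Lemma 2.3 and Markov's inequality, an attempt is abandoned with probability at most $\frac12$. So the expected number of attempts is at most two.

Step 0 costs $O(dn)$, including the search for $t$. We keep a count of the violations of each constraint, at a cost of $O(dn)$ in each of the $N=O(d^2)$ rounds. Each enumeration examines at most
$$\binom{r+d}{d}\le\Big(\frac{e(r+d)}d\Big)^d\le(c_1d^2t)^d$$
systems, for a constant $c_1$, and spends $O(d^3+dr)=O(d^4t)$ operations on each. An attempt therefore costs
$$O\big(d^3n+d^6(c_1d^2)^d\,t^{d+1}\big).$$
Since $t\le2n^{1/m}$, we have $t^{d+1}\le2^{d+1}\sqrt n$, and (3.1) follows.

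Now consider a general program, $\min f^Tx$ subject to $Ax\ge b$. Write $x=x'-z(1,\dots,1)^T$ with $x'\ge0$, $z\ge0$. At the cost of one more variable, we may thus assume that the program requires $x\ge0$. One call of the LP algorithm either shows infeasibility or gives a feasible point $x_0$. Put $\gamma=f^Tx_0+1$. Following Charnes and Cooper [5], use a second call to find the least nonnegative solution $(s,y)$ of
$$Ay\ge sb,\qquad \gamma s-f^Ty\ge1.\tag{3.2}$$
Every feasible $x$ with $f^Tx<\gamma$ gives a solution $(1,x)/(\gamma-f^Tx)$ of (3.2). This applies to $x_0$, so the second call does not return $\infty$.

If $s=0$, then $y\ge0$, $Ay\ge0$ and $f^Ty\le-1$, so the program is unbounded along the ray $x_0+\lambda y$, $\lambda\ge0$. If $s>0$, then $y/s$ is feasible, with value at most $\gamma-1/s$. It is optimal, since a feasible point of smaller value would give a solution of (3.2) with first coordinate less than $s$.

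Both calls have at most $n+1$ constraints and $d+2$ variables, so (3.1) holds after increasing $c$. The last assertion follows from $d^d\le e^d\,d!$. □

## 4. Two variations

The value $m=2k$ was chosen only to make enumeration cheap. Lemmas 2.2 and 2.3 hold for every integer $m\ge1$, with $t$ and $N$ defined from $m$ as before. For example, if $n\ge2$ and $m=\lceil\log_2n\rceil$, then $t=2$. Step 1 then finds $x(S)$ in $O(d\log n)$ rounds, while imposing only $O(d^2\log n)$ constraints in expectation.

Finally, Section 2 used linearity only to know that the constraints are convex and that $x(R)$ exists. Its three lemmas therefore remain true, with the same proofs, when the constraints are arbitrary compact convex sets in $\mathbb R^d$. The running time then depends on the method available for computing $x(R_i)$.
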